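# Additive isotone regression at flat parts: the limits of the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when the oracle property of additive isotone least squares extends to an interval on which a component is constant. We assume bounded monotone components, homoscedastic errors, and a design density that is bounded below and has Lipschitz bivariate marginals. The joint root-$n$ limit law of the estimator and the oracle estimator on such an interval is derived. The two are asymptotically equivalent if and only if, on that interval, the covariate is independent of each of the other covariates. The Gaussian tail constant of the limit is computed. It can be worse than that of the oracle by any factor, and for normal errors no locally consistent estimator improves it. In the other direction, if all $d$ components are constant and the covariates are uniformly positively quadrant dependent, the limit shrinks like $d^{-1/2}$ as $d$ grows.

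## 1. Introduction

In this paper we study least squares estimation in an additive monotone regression model at points where a component is locally constant. For strictly increasing components, Mammen and Yu [12] state an oracle property: to first order, a component is estimated as if the others were known, so its limit law does not depend on how many others there are. They exclude flat parts. They conjecture that their bound $o_P(n^{-1/3})$ on the distance to the oracle estimator remains true there. They also point out that this bound would not identify the limit law, because the oracle estimator itself converges faster. We find this limit law and show how much of the oracle property survives.

Flat parts are of interest for two reasons. An irrelevant covariate has a constant component, so they describe the null hypothesis of variable selection. They are also where isotone least squares stops being a local smoother. It averages over intervals whose length does not shrink, and the errors in the other components then enter at first order.

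For a constant component there are exactly three possibilities. If its covariate is independent of each of the others, the oracle property holds. If there is dependence and it is positive, in a sense made precise below, the limiting error is at most that of the oracle, path by path and for every convex integrated loss. In all remaining cases the limit has strictly heavier tails than the oracle at some point. This loss is not a defect of least squares: for normal errors, we prove a lower bound for all locally consistent estimators, and least squares attains it. Finally, the limit does depend on the number $d$ of components. With positively dependent irrelevant covariates it can be of order $d^{-1/2}$, whereas the oracle limit is the same for every $d$.

For one monotone function, root-$n$ limits at flat parts are classical; see Groeneboom [7] and Carolan and Dykstra [4] for densities. Beare and Fang [2] obtain such limits from the directional derivative of the least concave majorant operator, and our Lemma 6 is a version of their result. For additive models, Guntuboyina and Sen [8] show that least squares and oracle estimators agree when the design is a Cartesian product, and Ren [14] develops inference for lattice designs. Han and Wellner [9] give adaptive risk bounds for a shape-restricted component whose target is a marginal projection of the regression function. We know of no earlier limit law or sharp lower bound at flat parts for dependent random covariates.

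Several of our arguments have precedents. The reduction to an integral equation follows Mammen, Linton and Nielsen [11] and Mammen and Yu [12], but our equation is nonlinear. Its solution is an infinite-dimensional analogue of the projection of a normal vector onto a tangent cone; see Geyer [6]. The lower bound uses the testing argument of Bahadur [1]. The gain from many positively dependent covariates is related to the self-regularization of nonnegative least squares found by Meinshausen [13] and Slawski and Hein [15].

Section 2 gives the limit law and the criterion for the oracle property. Section 3 contains the lower bound, and Section 4 gives examples. All proofs are in the Appendix.

## 2. Asymptotics at flat parts

Let $(X^i,Y^i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=c+m_1(X_1)+\dots+m_d(X_d)+\varepsilon .$$
We make the following assumptions.

(B1) Each $m_j$ is bounded and nondecreasing on $[0,1]$, and $\int_0^1m_j=0$.

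(B2) $X$ has a density on $[0,1]^d$ that is bounded away from zero. Each $X_j$ is uniform on $[0,1]$. For $j\ne l$, the density $p_{jl}$ of $(X_j,X_l)$ is Lipschitz.

(B3) $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)=\sigma^2\in(0,\infty)$.

The components may have jumps and any number of flat parts. A design that satisfies (A2) of [12] with exponent $\rho=1$ satisfies (B2) once each covariate is transformed by its distribution function. This transformation does not change the fitted values. On the original scale our centring is $Em_j(X_j)=0$.

Let $(\hat c,\hat m_1,\dots,\hat m_d)$ be any measurable minimizer of the residual sum of squares over constants and nondecreasing functions with integral zero. The oracle estimator $\hat m_j^{OR}$ minimizes the same criterion with the other components fixed at their true values. Each estimator is taken to be a right continuous step function that jumps only at observed values of its covariate other than the smallest.

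A *flat* of $m_j$ is a maximal open subinterval of $(0,1)$ on which $m_j$ is constant. Let $\mathcal C$ be the space of continuous functions on $[0,1]$ that vanish at both ends, with the supremum norm $\|\cdot\|$. For $z\in\mathcal C$, define $T_jz$ on the closure of each flat of $m_j$ as the greatest convex minorant of $z$ over that closure, and put $T_jz=z$ elsewhere.

The dependence between the covariates enters through
$$k_{jl}(t,u)=\int_0^tp_{jl}(s,u)\,ds,\qquad (AU)_j(t)=-\sum_{l\ne j}\int_0^1\partial_uk_{jl}(t,u)\,U_l(u)\,du .$$
If each $U_l\in\mathcal C$ is the primitive of a function $h_l\in L_2$, integration by parts gives
$$(AU)_j(t)=\sum_{l\ne j}E\big[h_l(X_l)1\{X_j\le t\}\big].\tag{1}$$
Let $W=(W_1,\dots,W_d)$ be the centred Gaussian element of $\mathcal C^d$ with
$$\operatorname{Cov}(W_j(s),W_l(t))=\sigma^2\operatorname{Cov}(1\{X_j\le s\},1\{X_l\le t\}).$$
Each $W_j/\sigma$ is a Brownian bridge.

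**Theorem 1.** *Assume (B1)–(B3). For every $w\in\mathcal C^d$ the system*
$$U_j=T_j\big(w_j-(AU)_j\big),\qquad j=1,\dots,d,\tag{2}$$
*has a unique solution $\Phi(w)\in\mathcal C^d$. Put $U=\Phi(W)$ and $U_j^{OR}=T_jW_j$. If $x$ lies in a flat of $m_j$, then $U_j$ and $U_j^{OR}$ are almost surely differentiable at $x$, and*
$$\sqrt n\,\big(\hat m_j(x)-m_j(x),\ \hat m_j^{OR}(x)-m_j(x)\big)\ \to\ \big(U_j'(x),\,(U_j^{OR})'(x)\big)$$
*in distribution. This holds jointly for finitely many pairs $(j,x)$, and jointly with the weak convergence, in the supremum norm, of*
$$t\mapsto n^{-1/2}\sum_{i=1}^n(\hat m_j-m_j)(X_j^i)\,1\{X_j^i\le t\}$$
*to $U_j$, for $j=1,\dots,d$.*

By monotonicity, $\hat m_j-\hat m_j^{OR}=O_P(n^{-1/2})$ uniformly on compact subsets of a flat. So the bound conjectured in [12] holds on such sets. The next theorem says exactly when the order $n^{-1/2}$ can be improved.

**Theorem 2.** *Assume (B1)–(B3), and let $x$ lie in a flat $I$ of $m_1$. Then*
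$$\hat m_1(x)-\hat m_1^{OR}(x)=o_P(n^{-1/2})$$
*if and only if $p_{1l}=1$ on $I\times[0,1]$ for every $l\ne1$.*

## 3. A lower bound for all estimators

We now measure the cost of not knowing the other components. Fix a point $x$ in a flat $I=(a,b)$ of $m_1$. Define the closed convex cones
$$\mathcal K_j=\Big\{h\in L_2[0,1]:\ \int h=0,\ h\text{ is nondecreasing on each flat of }m_j\Big\}.$$
For $h=(h_1,\dots,h_d)$, let $Q(h)=E\big(\sum_jh_j(X_j)\big)^2$. Put
$$J(x)=\inf\{Q(h):\ h_j\in\mathcal K_j\text{ for all }j,\ h_1(x+)\ge1\},\qquad J^{OR}(x)=\frac{b-x}{1-(b-x)} .$$

A lower bound at a fixed $m=(m_1,\dots,m_d)$ has to exclude estimators such as the constant $m_1(x)$. We use a weak condition for this. Call $h$ *admissible* if each $h_j$ is bounded with integral zero, each $m_j+\tau h_j$ is nondecreasing for small $\tau>0$, and $h_1$ is constant near $x$. Let $P_{n,\tau h}$ be the law of the sample when $m$ is replaced by $m+\tau h/\sqrt n$. An estimator $\tilde m$ of $m_1(x)$ is *locally consistent* if, for every admissible $h$ and every $\eta>0$,
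$$\lim_{\tau\to\infty}\limsup_{n\to\infty}P_{n,\tau h}\Big(\big|\sqrt n\,(\tilde m-m_1(x))-\tau h_1(x)\big|>\eta\tau\Big)=0 .$$
Thus its error must be small compared with a perturbation that is a large multiple of $n^{-1/2}$. The estimator may use knowledge of $\sigma$ and of the design density.

**Theorem 3.** *Assume (B1)–(B3), and let $x$ lie in the flat $(a,b)$ of $m_1$.*

*(a) The limits in Theorem 1 satisfy*
$$\lim_{s\to\infty}\frac{\log P(U_1'(x)>s)}{s^2}=-\frac{J(x)}{2\sigma^2},\qquad \lim_{s\to\infty}\frac{\log P((U_1^{OR})'(x)>s)}{s^2}=-\frac{J^{OR}(x)}{2\sigma^2}.$$

*(b) Let $\varepsilon$ be normal and independent of $X$. Then $\hat m_1(x)$ is locally consistent, and every locally consistent $\tilde m$ satisfies*
$$\liminf_{s\to\infty}\frac1{s^2}\log\liminf_{n\to\infty}P\big(\sqrt n\,(\tilde m-m_1(x))>s\big)\ \ge\ -\frac{J(x)}{2\sigma^2}.$$

*(c) We have $0<J(x)\le J^{OR}(x)$. Equality holds if and only if*
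$$\operatorname{Cov}\big(1\{x<X_1<b\},\,g(X_l)\big)\ge0\qquad\text{for all }l\ne1\text{ and }g\in\mathcal K_l.\tag{3}$$

The ratio $J^{OR}(x)/J(x)$ is therefore a variance inflation factor for the upper tail. Under normal errors every locally consistent estimator pays it, and least squares pays no more. The statements for the lower tail follow by reflection.

If $m_l$ is strictly increasing, then $\mathcal K_l$ is a linear space, and the condition on $X_l$ in (3) says that the event $\{x<X_1<b\}$ is independent of $X_l$. If $m_1$ and $m_l$ are constant, this condition holds for all $x$ exactly when $(X_1,X_l)$ is positively quadrant dependent in the sense of Lehmann [10].

**Corollary 1.** *Assume (B1)–(B3) and $m_1\equiv0$. Exactly one of the following cases occurs.*

*(i) $X_1$ is independent of $X_l$ for each $l\neq1$. Then $U_1=U_1^{OR}$.*

*(ii) Case (i) fails and (3) holds for every $x\in(0,1)$. Then $U_1\ge U_1^{OR}$ almost surely, and $P(U_1\ne U_1^{OR})>0$. In particular, almost surely,*
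$$\int_0^1\varphi(U_1')\le\int_0^1\varphi\big((U_1^{OR})'\big)\qquad\text{for all convex }\varphi\ge0 .$$

*(iii) Condition (3) fails at some $x$. Then $J(x)<J^{OR}(x)$.*

*The processes $U_1$ and $U_1^{OR}$ have the same law only in case (i).*

## 4. Examples

*An arbitrarily large loss.* Let $d=2$ and $m_1\equiv0$, and let $m_2$ be any function satisfying (B1). Take $p_{12}(s,u)=\kappa(s+u)$, where $\kappa$ is smooth, positive and $1$-periodic with $\int_0^1\kappa=1$. Then (B2) holds. Put
$$h_1(s)=\frac{1\{s>x\}-(1-x)}{x},\qquad h_2(u)=-h_1(1-u).$$
Both functions are centred and nondecreasing, and $h_1(x+)=1$. As $\kappa$ concentrates at the integers, the design converges weakly to the law of $(X_1,1-X_1)$. Hence $J(x)\le Q(h)\to0$, while $J^{OR}(x)=(1-x)/x$ stays fixed.

*Correlated normal covariates.* The second simulation in [12] uses a first component with flat parts, a strictly increasing second component and truncated normal covariates. For a bivariate normal law truncated to a square, with nonzero correlation, the conditional laws of $X_1$ given $X_2$ form a complete exponential family. No nontrivial event determined by $X_1$ is then independent of $X_2$. With our centring, it follows that $J(x)<J^{OR}(x)$ at every point of every flat.

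*Many irrelevant covariates.* Here we let $d\to\infty$ in the limit law of Theorem 1, that is, after $n\to\infty$.

**Theorem 4.** *For each $d$, let (B2) and (B3) hold with the same $\sigma$, and let all $m_j\equiv0$. Suppose there are constants $0<c_1\le c_2$, not depending on $d$, such that*
$$c_1\le\frac{P(X_j\le t,\,X_l\le u)-tu}{t(1-t)\,u(1-u)}\le c_2\qquad(j\ne l,\ 0<t,u<1).\tag{4}$$
*Then $\sqrt d\int_0^1|U_1'|$ and its reciprocal are bounded in probability as $d\to\infty$. Moreover, $U_1'(x)=O_P(d^{-1/2})$ for each $x\in(0,1)$.*

For instance, let $\xi$ be a random sign with mean zero. Given $\xi$, let the covariates be independent with density $1+\xi\theta(2u-1)$, where $0<\theta<1$. Then (4) holds with $c_1=c_2=\theta^2$. So an arbitrarily weak common factor makes the limiting error negligible compared with that of the oracle when $d$ is large.

## Appendix: Proofs

We write $P_n$ for the empirical measure and $\|\cdot\|_n$ for the norm of $L_2(P_n)$. The letter $C$ denotes constants that may change from line to line. If $p_0>0$ is a lower bound for the design density and all $h_j$ have integral zero, then
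$$Q(h)\ge p_0\int_{[0,1]^d}\Big(\sum_jh_j(x_j)\Big)^2dx=p_0\sum_j\int h_j^2 .\tag{5}$$

### A.1. Proof of Theorem 1

We use three lemmas. The first treats the limiting system, the second a single isotone regression, and the third the empirical remainder terms.

The function $z-T_jz$ is a sum of continuous functions, one for each flat and vanishing outside it, whose norms tend to zero. So $T_j$ maps $\mathcal C$ into $\mathcal C$. It is order preserving, positively homogeneous and $1$-Lipschitz. If $z$ has a derivative in $L_2$, then $T_jz$ is the primitive of the projection of $z'$ onto $\mathcal K_j$. This is the usual description of isotone regression, applied on each flat.

For bounded measurable $U$, the function $(AU)_j$ vanishes at $0$ and $1$ and has Lipschitz constant at most $C\|U\|$. Thus $A$ maps bounded sets to relatively compact subsets of $\mathcal C^d$.

**Lemma 5.** *System (2) has a unique solution, and $\Phi$ is continuous and positively homogeneous. If $w$ has a derivative in $L_2$, then $\Phi(w)$ is the primitive of the minimizer of*
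$$Q(h)-2\sum_j\int w_j'h_j\qquad\text{over }\mathcal K_1\times\dots\times\mathcal K_d .\tag{6}$$

*Proof.* Suppose $z,\tilde z\in\mathcal C$ and $z-\tilde z$ is the primitive of $y\in L_2$. We claim that $T_jz-T_j\tilde z$ is the primitive of some $\delta\in L_2$ with
$$\int\delta^2\le\int\delta y .\tag{7}$$
If $\tilde z$ is smooth, this is the standard inequality for projections onto a convex set. In general, approximate $\tilde z$ uniformly by smooth functions and keep $y$ fixed. The corresponding functions $\delta$ are bounded in $L_2$. A weak limit has the required primitive and satisfies (7).

Let $U$ and $\tilde U$ both solve (2). The arguments of $T_j$ differ by a Lipschitz function, so $U_j-\tilde U_j$ is the primitive of some $\delta_j\in L_2$ with integral zero. By (1), the function $y$ in (7) is $-\sum_{l\ne j}E[\delta_l(X_l)\mid X_j=\cdot\,]$. Summing (7) over $j$ gives $Q(\delta)\le0$, and (5) gives $\delta=0$. This proves uniqueness. In particular, zero is the only solution for $w=0$.

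If $w'\in L_2$, then (6) has a minimizer $h$, by (5). Each $h_j$ is the projection of $w_j'-\sum_{l\ne j}E[h_l(X_l)\mid X_j=\cdot\,]$ onto $\mathcal K_j$. So the primitive of $h$ solves (2).

Now suppose $w^k\to w$ and $U^k$ solves (2) for $w^k$. Put $b_k=\max(1,\|U^k\|)$. Every subsequence has a further subsequence along which $AU^k/b_k$ converges and $1/b_k\to\lambda\in[0,1]$. By (2), $U^k/b_k$ then converges to a solution for $\lambda w$. If $\lambda=0$, this solution has norm one, which is impossible. Hence $\lambda>0$, and $U^k$ converges along the subsequence to a solution for $w$. Together with uniqueness, this gives existence for all $w$ and continuity. Homogeneity also follows from uniqueness. □

**Lemma 6.** *For each $n$, let $x_1<\dots<x_n$ be points of $(0,1)$ whose empirical distribution function $F_n$ converges uniformly to the identity. Let $g$ be a nondecreasing function that minimizes $\sum_i(m_j(x_i)+e_i-g(x_i))^2$. For numbers $a_n\to\infty$, put*
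$$Z_n(t)=\frac{a_n}n\sum_{x_i\le t}e_i,\qquad V_n(t)=\frac{a_n}n\sum_{x_i\le t}(g-m_j)(x_i).$$
*If $Z_n\to z\in\mathcal C$ uniformly, then $V_n\to T_jz$ uniformly. Moreover, $a_n(g-m_j)(x)\to(T_jz)'(x)$ at each point $x$ of a flat at which this derivative exists.*

*Proof.* By the convex minorant description of $g$, we have $V_n\le Z_n$. Equality holds at $0$, at $1$, and at the last design point of each level set of $g$. Let $t_n\to t$. Since $T_jz$ is continuous, it suffices for the first claim to show $V_n(t_n)\to T_jz(t)$.

On a flat, $V_n$ is a convex function of $F_n$. It therefore lies below every chord of $Z_n$ there, with chords taken in the scale $F_n$. Outside the flats we use $V_n\le Z_n$. In both cases $\limsup V_n(t_n)\le T_jz(t)$.

For the reverse inequality, let $\alpha_n\le t_n\le\beta_n$ be consecutive points from the above list of equality points. The function $g$ is constant on the design points in $(\alpha_n,\beta_n]$, so $V_n$ is a concave function of $F_n$ on $[\alpha_n,\beta_n]$. Hence
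$$V_n(t_n)\ge(1-\theta_n)Z_n(\alpha_n)+\theta_nZ_n(\beta_n),\tag{8}$$
where $\theta_n\in[0,1]$ satisfies $F_n(t_n)=(1-\theta_n)F_n(\alpha_n)+\theta_nF_n(\beta_n)$. Since this applies at every point, it also shows that $\|V_n\|\le\|Z_n\|$.

Pass to a subsequence with $\alpha_n\to\alpha$ and $\beta_n\to\beta$. If $\alpha=\beta$, the right side of (8) tends to $z(t)\ge T_jz(t)$. If $\alpha<\beta$, then $\|V_n\|/a_n\to0$ implies that $m_j$ has the same average over all subintervals of $(\alpha,\beta)$. Thus $(\alpha,\beta)$ lies in a flat. The right side of (8) tends to the value at $t$ of the chord of $z$ over $[\alpha,\beta]$, which is at least $T_jz(t)$.

Finally, on a flat, $a_n(g-m_j)(x)$ lies between the left and right difference quotients of $V_n$ with respect to $F_n$. Let $n\to\infty$, and then let the increment tend to zero. □

We now recentre the estimators empirically. Put
$$g_j=\hat m_j-P_n(\hat m_j-m_j),\qquad\Delta_j=g_j-m_j,\qquad\bar\varepsilon=P_n\varepsilon .$$
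Then $P_n\Delta_j=0$ and $\hat m_j-m_j=\Delta_j-P\Delta_j$. The residuals sum to zero, so the fitted function is $c+\bar\varepsilon+\sum_jg_j$. The next lemma does not require a bound on the supremum of $g_j$.

**Lemma 7.** *Under (B1)–(B3), $\|\Delta_j\|_n=O_P(n^{-1/13})$ and $\sqrt n\,P\Delta_j=o_P(1)$. Moreover, for $l\ne j$,*
$$\sup_t\sqrt n\,\Big|P_n\big[\Delta_l(X_l)\big(1\{X_j\le t\}-k_{jl}(t,X_l)\big)\big]\Big|=o_P(1).\tag{9}$$

*Proof.* Put $\ell=\log n$. An *end interval* for coordinate $j$ is an interval $E\subset[0,1]$ that contains $0$ or $1$ and at least one $X_j^i$. Write $|E|$ for its length and $\nu(E)\ge1/n$ for the fraction of the $X_j^i$ that it contains. Let $\tilde E$ be the interval of length $\nu(E)$ at the same end of $[0,1]$.

*Step 1: expansion in end intervals.* Every nondecreasing step function $g$ of the type used for our estimators has an expansion
$$g=\sum_Ec_E1_E,\qquad\sum_E|c_E|\sqrt{\nu(E)}\le C\sqrt\ell\,\|g\|_n .\tag{10}$$
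To see this, let $\gamma_1\le\dots\le\gamma_n$ be its values at the design points and let $r=\lceil n/2\rceil$. Start with the constant $\gamma_r$, which satisfies $|\gamma_r|\le\sqrt2\|g\|_n$. Represent the jumps to the right of the $r$th point by right end intervals, and the other jumps by left end intervals. Summation by parts gives
$$\sum_{i>r}(\gamma_i-\gamma_{i-1})\sqrt{\frac{n-i+1}n}=\sum_{i>r}\frac{\gamma_i-\gamma_r}{\sqrt n}\big(\sqrt{n-i+1}-\sqrt{n-i}\big).$$
This is at most $C\sqrt\ell\,\|g\|_n$ by the Cauchy–Schwarz inequality. The left end intervals are treated in the same way.

*Step 2: bounds for end intervals.* By the relative Vapnik–Chervonenkis inequalities (see [3, Section 5]), with probability tending to one,
$$|P_nR-PR|\le C\big(\sqrt{\ell\,PR/n}+\ell/n\big)\quad\text{for all axis-parallel rectangles }R.\tag{11}$$
On this event every end interval satisfies $|E|\le C\ell\,\nu(E)$, and therefore
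$$|P_nR-PR|\le C\ell\sqrt{\nu(E)/n}\quad\text{for all rectangles }R\subset\{x_j\in E\}.\tag{12}$$

Let $E$ and $E'$ be end intervals for two different coordinates, with fractions $\nu$ and $\nu'$. We claim that, with probability tending to one, all such pairs satisfy
$$|P_n(E\times E')-P(\tilde E\times\tilde E')|\le C\ell^2n^{-1/6}\sqrt{\nu\nu'}.\tag{13}$$
Since the bivariate densities are bounded, $P(E\times E')\le C\ell^2\nu\nu'$. By (12), also
$$|P(E\times E')-P(\tilde E\times\tilde E')|\le C\ell^2\sqrt{\nu\nu'/n}.$$
If $\max(\nu,\nu')\ge n^{-2/3}$, then $1/n\le n^{-1/6}\sqrt{\nu\nu'}$, and (13) follows from (11). Otherwise $E\times E'$ lies in a corner square of side $C\ell n^{-2/3}$. The expected number of observations in these squares is $O(\ell^2n^{-1/3})$, so they are all empty with probability tending to one. The left side of (13) is then at most $C\nu\nu'\le Cn^{-2/3}\sqrt{\nu\nu'}$. This proves (13).

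Given the design, Doob's inequality on dyadic blocks shows that the partial sums $S_k$ of the errors, in any order determined by the design, satisfy $E\max_kS_k^2/k\le C\ell$. Hence
$$\max_E\frac{|P_n(\varepsilon1_E)|}{\sqrt{\nu(E)}}=O_P\big(\sqrt{\ell/n}\big).\tag{14}$$

*Step 3: consistency.* Put $N=1+\sum_j\|\Delta_j\|_n$. Apply (10) to $g_j$ and to the step function that interpolates $m_j$. On the design points, this gives an expansion of $\Delta_j$ with $\sum|c_E|\sqrt{\nu(E)}\le C\sqrt\ell N$.

Let $\tilde\Delta_j$ be obtained by replacing each $E$ in this expansion by $\tilde E$. On $((i-1)/n,i/n)$ it equals the value of $\Delta_j$ at the $i$th order statistic. So $\int\tilde\Delta_j=0$ and $\int\tilde\Delta_j^2=\|\Delta_j\|_n^2$. By (5), and by (13) for the cross terms,
$$p_0\sum_j\|\Delta_j\|_n^2\le Q(\tilde\Delta)\le\Big\|\sum_j\Delta_j\Big\|_n^2+C\ell^3n^{-1/6}N^2 .$$
The fit is a projection onto a convex set containing $c+\bar\varepsilon+\sum_jm_j$. With (14), this gives
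$$\Big\|\sum_j\Delta_j\Big\|_n^2\le P_n\Big(\varepsilon\sum_j\Delta_j\Big)\le O_P(\ell n^{-1/2})\,N .$$
Thus $(N-1)^2/N^2=O_P(\ell^3n^{-1/6})$, which proves the first claim.

*Step 4: remainders.* Let $\bar g_l$ be $g_l$ truncated at $\pm\|m_l\|$. Write $\Delta_l=(\bar g_l-m_l)+(g_l-\bar g_l)$. Both terms are bounded in absolute value by $|\Delta_l|$.

Uniformly bounded monotone functions form a Donsker class, and so do products of uniformly bounded Donsker classes; see [16, Theorem 2.7.5 and Section 2.10]. In particular,
$$P(\bar g_l-m_l)^2=P_n(\bar g_l-m_l)^2+o_P(1)=o_P(1).$$
The factors $1\{X_j\le t\}-k_{jl}(t,X_l)$ form a bounded Donsker class and have conditional mean zero given $X_l$. By asymptotic equicontinuity, $\bar g_l-m_l$ therefore contributes $o_P(1)$ to (9) and to $\sqrt n(P_n-P)\Delta_l$.

The second term $g_l-\bar g_l$ is nondecreasing, and we expand it by (10). For each end interval,
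$$1_E\,k_{jl}(t,\cdot)=k_{jl}(t,0)1_E+\int_0^1\partial_uk_{jl}(t,u)\,1_{E\cap[u,1]}\,du .$$
So (12) bounds the contribution of $1_E$ to either quantity by $C\ell\sqrt{\nu(E)}$. The total contribution is at most $C\ell^{3/2}\|\Delta_l\|_n=o_P(1)$. Since $P_n\Delta_l=0$, this proves both remaining claims. □

*Proof of Theorem 1.* Put
$$U_{n,j}(t)=\sqrt n\,P_n[\Delta_j1\{X_j\le t\}],\qquad W_{n,j}(t)=\sqrt n\,P_n[(\varepsilon-\bar\varepsilon)1\{X_j\le t\}].$$
The functions $\varepsilon1\{X_j\le t\}$ form a Vapnik–Chervonenkis class with a square integrable envelope. Hence $W_n\to W$ weakly.

The function $g_j$ is the isotone regression of $m_j(X_j^i)+e_i$, where $e_i=\varepsilon^i-\bar\varepsilon-\sum_{l\ne j}\Delta_l(X_l^i)$. Since $U_{n,l}(1)=0$, integration by parts and (9) give
$$n^{-1/2}\sum_ie_i1\{X_j^i\le t\}=W_{n,j}(t)-(AU_n)_j(t)+o_P(1),\tag{15}$$
uniformly in $t$.

By Skorokhod's representation, we may choose versions of the samples for which the following hold almost surely: $W_n\to W$ uniformly; the marginal empirical distribution functions converge uniformly; and $\|\Delta_j\|_n$, $\sqrt nP\Delta_j$, their oracle counterparts and the remainder in (15) tend to zero.

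Put $b_n=\max(1,\|U_n\|)$ and $a_n=\sqrt n/b_n$. Since $\|U_{n,j}\|\le\sqrt n\|\Delta_j\|_n$, we have $a_n\to\infty$. Take any subsequence along which $AU_n/b_n$ converges and $1/b_n\to\lambda$. By (15) and Lemma 6, $U_n/b_n$ converges to a solution of (2) with $w=\lambda W$. As in Lemma 5, $\lambda=0$ is impossible. Hence $U_n\to\Phi(W)$.

Now apply Lemma 6 with $a_n=\sqrt n$, and recall that $\hat m_j-m_j=\Delta_j-P\Delta_j$. This gives the stated convergence at points of differentiability. The oracle estimator is the case $d=1$, with the same $W_{n,j}$.

Finally, suppose that $U_j$ has a kink at a given point $x$ of a flat. Then it touches $W_j-(AU)_j$ at $x$. Since $(AU)_j$ is Lipschitz, it follows that $W_j(t)-W_j(x)\ge-C|t-x|$ near $x$, with a random $C$. This has probability zero by the law of the iterated logarithm. The same argument applies to $U_j^{OR}$. □

### A.2. Proof of Theorem 2

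If $p_{1l}=1$ on $I\times[0,1]$ for all $l\ne1$, then $(AU)_1$ is constant on $I$. So $U_1-U_1^{OR}$ is constant on $I$, and Theorem 1 gives the equivalence.

For the converse we need the Cameron–Martin space of $W$. It consists of the functions
$$w_j^f(t)=E\big[f(X)(1\{X_j\le t\}-t)\big],\qquad f\in L_2(P).\tag{16}$$
The squared norm of $w$ is the least value of $Ef^2/\sigma^2$ over all $f$ with $w^f=w$. Every $w\in\mathcal C^d$ with $w'\in L_2$ has the form (16): minimize the functional in (6) over all centred $h$ and take $f=\sum_jh_j$. The Cameron–Martin space is thus dense, and $W$ has full support in $\mathcal C^d$.

Suppose that $p_{1l}$ is not identically one on $I\times[0,1]$. Then there is a centred nondecreasing step function $g$ such that $y(s)=E[g(X_l)\mid X_1=s]$ does not vanish identically on $I$. The function $y$ is continuous. Let $F$ be its primitive, and choose $u<x<v$ in $I$ with $F(u)\ne F(v)$.

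Take $L\ge2\|y\|$. Let $z_1\in\mathcal C$ be $L\min(|t-u|,|t-v|)$ minus an affine function. Let $z_l$ be the primitive of $g$, and let the other $z_j$ be zero. Put $V_j=T_jz_j$ and $w=z+AV$. Then $\Phi(w)=V$. Since $z_l$ is convex, $V_l=z_l$, and so $w_1=z_1+F$.

The distance of $F(t)$ from the line through $(u,F(u))$ and $(v,F(v))$ is at most $L\min(|t-u|,|t-v|)$. Therefore both $T_1z_1$ and $T_1w_1$ are affine on $[u,v]$, and their slopes differ by
$$\frac{F(v)-F(u)}{v-u}\ne0 .$$
The maps $\Phi$ and $T_1$ are continuous, and the resulting functions are convex on $I$. So the one-sided derivatives at $x$ still differ for all inputs in a neighbourhood of $w$. This neighbourhood has positive probability under $W$. Hence the limit of $\sqrt n(\hat m_1(x)-\hat m_1^{OR}(x))$ is not almost surely zero. □

### A.3. Proof of Theorem 3 and Corollary 1

**Lemma 8.** *$J(x)$ is the infimum of $Q(h)$ over admissible $h$ with $h_1(x)>1$.*

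*Proof.* Admissible directions belong to $\prod_j\mathcal K_j$, so this infimum is at least $J(x)$.

For the other inequality, let $\mathcal D_j$ be the cone of functions $g-\tau m_j$ with $g$ bounded and nondecreasing and $\tau\ge0$. We first show that its closure in $L_2$ contains $\mathcal K_j$. Let $\psi\in L_2$ satisfy $\int\psi h\le0$ for all $h\in\mathcal D_j$, and put $\Psi(t)=\int_0^t\psi$. Testing with constants, with steps and with $\pm m_j$ gives
$$\Psi(1)=0,\qquad\Psi\ge0,\qquad\int\Psi\,dm_j=0 .$$
Thus $\Psi$ vanishes outside the flats, and so does $\psi$ almost everywhere. On each flat, $\Psi$ is nonnegative and vanishes at the ends. Therefore $\int\psi h\le0$ for all $h\in\mathcal K_j$, and the separation theorem proves the claim.

Now take $h\in\prod_j\mathcal K_j$ with $h_1(x+)\ge1$. We make three changes, each arbitrarily small in $L_2$.

1. Raise $h_1$ to the value $h_1(x+)$ on a short interval to the left of $x$, recentre it, and multiply it by a factor slightly above one. This gives $h_1(x-)>1$.
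2. Approximate each $h_j$ by a centred element of $\mathcal D_j$. Monotone functions that converge in $L_2$ converge at continuity points of the limit, so $h_1(x-)>1$ is preserved.
3. Replace $h_1$ by the constant $h_1(x)$ on a short interval around $x$, and recentre.

The result is admissible and has $h_1(x)>1$. □

*Proof of Theorem 3(a).* We use the large deviation principle for a centred Gaussian measure on a separable Banach space [5, Section 3.4]. As $s\to\infty$, the quantity $s^{-2}\log P(W/s\in B)$ has upper limit at most $-\inf_B\Lambda$ for closed $B$, and lower limit at least $-\inf_B\Lambda$ for open $B$. Here $\Lambda$ is half the squared Cameron–Martin norm.

By continuity of $\Phi$ and convexity on $I$, the set $B_1=\{w:\Phi(w)_1'(x+)\ge1\}$ is closed and the set $B_0=\{w:\Phi(w)_1'(x-)>1\}$ is open. By homogeneity,
$$P(W/s\in B_0)\le P(U_1'(x)>s)\le P(W/s\in B_1).$$

For $w=w^f$, the functional in (6) equals $E(f-\sum_jh_j)^2-Ef^2$. So $h=\Phi(w^f)'$ gives the projection $\sum_jh_j$ of $f$ onto a cone, and $Q(h)\le Ef^2$. This shows $\inf_{B_1}\Lambda\ge J(x)/(2\sigma^2)$.

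Conversely, if $h$ is admissible and $f=\sum_jh_j$, then $\Phi(w^f)'=h$. By Lemma 8, $\inf_{B_0}\Lambda\le J(x)/(2\sigma^2)$. This proves the first limit. The second is the case $d=1$, whose constant is computed next.

*Proof of (c).* Put $\psi=1_{(x,b)}/(b-x)-1$. Then $\psi\in\mathcal K_1$ and $\int\psi^2=\psi(x+)=1/J^{OR}(x)$. Every $h_1\in\mathcal K_1$ satisfies $h_1(x+)\le\int\psi h_1$. By the Cauchy–Schwarz inequality, the minimum of $\int h_1^2$ subject to $h_1(x+)\ge1$ is therefore $J^{OR}(x)$, attained at $h^*=J^{OR}(x)\psi$. With (5), we obtain $p_0J^{OR}(x)\le J(x)\le J^{OR}(x)$.

If (3) holds, every $h$ in the definition of $J(x)$ has $E[\psi(X_1)\sum_jh_j(X_j)]\ge1$. Hence $Q(h)\ge J^{OR}(x)$. If (3) fails for some $g\in\mathcal K_l$, then $E(h^*(X_1)+\tau g(X_l))^2<J^{OR}(x)$ for small $\tau>0$.

*Proof of (b).* Let $h$ be admissible and $f=\sum_jh_j$. The log likelihood ratio of $P_{n,\tau h}$ with respect to $P_{n,0}$ is
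$$\frac{\tau\sqrt n\,P_n(\varepsilon f)}{\sigma^2}-\frac{\tau^2P_nf^2}{2\sigma^2}.$$
So the two sequences are contiguous, and the limiting testing problem is a normal shift of size $\tau\sqrt{Q(h)}/\sigma$.

By contiguity, the conclusions of Lemma 7 remain true under $P_{n,\tau h}$, with $\varepsilon$ and $\Delta_j$ still defined relative to $m$. Under this law $W_n\to W+\tau w^f$. The proof of Theorem 1 then gives
$$\sqrt n\,(\hat m_1(x)-m_1(x))\to\tau\,\Phi(W/\tau+w^f)_1'(x)$$
in distribution. As $\tau\to\infty$, the last derivative tends almost surely to $h_1(x)$, by continuity of $\Phi$ and convexity. Thus $\hat m_1(x)$ is locally consistent.

Now let $\tilde m$ be locally consistent and let $h_1(x)>1$. Take $\tau=s$, and let $\Omega_n=\{\sqrt n(\tilde m-m_1(x))>s\}$. For all large $s$ we have $\liminf_nP_{n,sh}(\Omega_n)\ge1/2$. The Neyman–Pearson lemma gives
$$\liminf_nP_{n,0}(\Omega_n)\ge P\big(N(0,1)>s\sqrt{Q(h)}/\sigma\big).$$
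Take logarithms, divide by $s^2$, let $s\to\infty$, and apply Lemma 8. □

*Proof of Corollary 1.* In case (i), $(AU)_1=0$. Case (iii) is Theorem 3(c), and the laws differ by Theorem 3(a).

Suppose that (3) holds for all $x$. If $V_l=T_lz_l$ with smooth $z_l$, then $V_l'\in\mathcal K_l$, and (1) gives $(AV)_1\le0$. By uniform approximation this holds for all $z_l\in\mathcal C$. Hence $(AU)_1\le0$ and
$$U_1=T_1(W_1-(AU)_1)\ge T_1W_1=U_1^{OR}.$$
Both functions are convex and vanish at $0$ and $1$. The inequality for convex $\varphi$ is then the Hardy–Littlewood–Pólya majorization inequality. If (i) fails, Theorem 2 shows that $P(U_1\ne U_1^{OR})>0$. The variables $\int U_1$ and $\int U_1^{OR}$ are then ordered and not almost surely equal, so their laws differ. □

### A.4. Proof of Theorem 4

Each $U_l$ is convex and vanishes at $0$ and $1$. With $\mu_l$ the measure $U_l''$, we have
$$U_l(u)=-\int(\min(u,v)-uv)\,\mu_l(dv).$$
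Put $q(t)=t(1-t)$. Then $\int q\,d\mu_l=2\int|U_l|$, which lies between $\|U_l\|$ and $2\|U_l\|$.

Let $\Gamma_{jl}(t,u)$ be the numerator in (4). It vanishes at $u=0$ and $u=1$, and $\partial_u^2\Gamma_{jl}=\partial_uk_{jl}$. Inserting the representation of $U_l$ in the definition of $A$ gives
$$-(AU)_j(t)=\sum_{l\ne j}\int\Gamma_{jl}(t,v)\,\mu_l(dv).$$
Put $S=\sum_l\|U_l\|$ and $S_j=S-\|U_j\|$. By (4),
$$c_1S_j\,q\le-(AU)_j\le2c_2S_j\,q .$$

A function and its greatest convex minorant have the same minimum. With $R_j(L)=\max_t\{-W_j(t)-Lq(t)\}$, which is nonincreasing in $L$, we obtain
$$R_j(2c_2S)\le\|U_j\|\le R_j(c_1S_j)\le R_j(0).\tag{17}$$

A standard Brownian bridge crosses the line $\alpha+\beta t$, where $\alpha>0$ and $\beta\ge0$, with probability $e^{-2\alpha(\alpha+\beta)}$. Since $\min(t,1-t)/2\le q(t)\le t$, it follows that for $y>0$
$$e^{-2y(y+L)/\sigma^2}\le P(R_j(L)>y)\le2e^{-y(2y+L)/\sigma^2}.\tag{18}$$
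In particular, $ER_j(L)\le2\sigma^2/L$. A union bound and (17) also give $\max_j\|U_j\|=O_P(\sqrt{\log d})$. From here on, constants do not depend on $d$.

We first bound $S$ from below. If $S\le\eta\sqrt d$, at least half of the norms $\|U_j\|$ are at most $y=2\eta/\sqrt d$. By (17), at least half of the variables $R_j(2c_2\eta\sqrt d)$ are then at most $y$. Markov's inequality and (18) give
$$P(S\le\eta\sqrt d)\le2P\big(R_1(2c_2\eta\sqrt d)\le y\big)\le C\eta^2 .$$

For the upper bound, suppose $S\ge2\sqrt d$ and $\max_j\|U_j\|\le\sqrt d$. Then (17) gives $S\le\sum_jR_j(c_1\sqrt d)$, and this sum has expectation at most $C\sqrt d$.

Thus $S/\sqrt d$ is bounded away from zero and infinity in probability, and so is $S_1/\sqrt d$. By (17) and (18), the same is true of $\sqrt d\,\|U_1\|$. Finally, convexity gives
$$\int_0^1|U_1'|=2\|U_1\|,\qquad|U_1'(x)|\le\frac{\|U_1\|}{\min(x,1-x)} .\qquad\square$$
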